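# Itinerary-Based Control under Unknown Dependence and Interleaving: A Maximin Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Itinerary-based control divides the seats of a flight network among its itineraries in advance and manages each itinerary separately. Because it gives up pooling, it is regarded as an approximation. We prove that it is exactly maximin optimal when the airline knows the booking process of each itinerary, but knows neither the dependence between itineraries nor how their bookings interleave. The theorem assumes divisible bookings and no overbooking. It holds for every network, every capacity and all finite scenario trees, with correlated fare classes, deferred upsell and cancellation. The proof constructs one joint law, consistent with all forecasts, under which no dynamic policy earns more.

For whole seats without upsell or cancellation, the result remains exact on totally unimodular networks and holds within one top fare per flight on all others. For whole seats with upsell or cancellation, we obtain an approximation that does not depend on demand variability. When forecasts are made for markets containing several routes, the divisible theorem holds for all forecasts and capacities if and only if the market–flight graph has no cycle.

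**Key words:** network revenue management, capacity nesting, customer upsell, distributional robustness, Skorokhod embedding

## 1 Introduction

A seat on a flight can be sold to passengers of many itineraries, and an airline must decide how these itineraries share it. A bid-price policy keeps all seats in a common pool. An itinerary-based policy, introduced by Curry (1990), gives each itinerary its own seats and nests fare classes within that allocation. Detailed models of customer behavior can then be handled one itinerary at a time. The apparent cost is that a seat left empty by one itinerary is never sold to another.

Pun, Klabjan, Karaesmen and Shebalov (2016) extend Curry's model to upsell and to correlated fare classes. They prove asymptotic optimality when there is no upsell and scaled demand concentrates at its mean. They also warn that the policy may do poorly on heavily intertwined networks, and they ask when an airline should use bid prices instead.

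In this paper, we approach that question through the information their model uses. It specifies the demands and the arrival order within each itinerary. It uses nothing about the dependence between itineraries or the order in which different itineraries book. We ask how much expected revenue any policy can guarantee from this information.

One might expect some pooling to be safe, since an airline can watch one itinerary finish and give its leftover seats to another. We show that, for divisible bookings, pooling adds nothing to the guarantee, however intertwined the network is. Our results, all without overbooking, are the following.

1. For divisible bookings and arbitrary finite forecasts, the best itinerary-based policy is maximin optimal among all adaptive and randomized policies (Theorem 1). We construct a least favorable joint law explicitly.
2. For whole seats without upsell or cancellation, the conclusion is exact on totally unimodular networks and holds within one top fare per flight otherwise. This applies to Curry's static protection levels when each itinerary has independent classes that book from low to high (Proposition 1 and Corollary 1).
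3. For whole seats with upsell or cancellation, an itinerary-based policy guarantees a fraction $1-4\sqrt{(\ln h)/h}$ of the maximin revenue if every flight has at least $h\ge3$ seats per itinerary (Proposition 2). We do not prove exact optimality in this case.
4. We determine how far Theorem 1 extends to joint forecasts for groups of itineraries. It holds for all data exactly when the groups overlap acyclically (Theorem 2).
5. Knowledge of booking dates can break the theorem. Without upsell or cancellation, we bound the value of that knowledge and show that the bound can be approached (Proposition 4).

Section 2 sets up the booking model, and Section 3 states the main theorem. Section 4 constructs the least favorable law. Section 5 treats whole seats and ambiguous forecasts, Section 6 treats additional information, and Section 7 concludes.

### 1.1 Literature Review

Curry (1990), Wollmer (1992) and Brumelle and McGill (1993) derive optimal protection levels for independent classes that book from low to high. Birbil et al. (2014) develop decomposition by origin and destination into a general framework, and Pun et al. (2016) add upsell. These works optimize within the class of itinerary-based policies. We compare that class with all policies.

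Talluri and van Ryzin (1998) and Cooper (2002) prove asymptotic optimality of bid prices and of allocations when demand concentrates. For correlated or highly variable demand, Jiang (2023) and Aouad and Ma (2023) obtain approximation factors, and Li et al. (2024) obtain asymptotically tight fluid approximations. They take the joint law of demand as known. Our criterion is different, and our main result is an equality at every scale.

In robust revenue management, Ball and Queyranne (2009) study competitive ratios without forecasts. Perakis and Roels (2010) optimize several families of open-loop network controls over polyhedral demand sets. We keep a full stochastic forecast for each itinerary and place no restriction on the form of the control.

The closest probabilistic result is that of Müller and Rüschendorf (2001), who find the smallest optimal stopping value of a sequence with given marginals. Their problem has one unit of capacity, one observation per marginal and a fixed order. Ours has a network, a whole process per marginal and an unknown interleaving. Abdallah and Wajc (2026) study performance ratios of stopping rules that know only the marginals, under pairwise independence. Carroll (2017), in screening, and de Oliveira et al. (2026), in information aggregation, show that unknown correlation can make separate treatment optimal. Theorem 1 is a result of this kind for dynamic allocation of shared capacity.

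The proof uses two known ideas. Optimal bid prices have a martingale structure (Akan and Ata, 2009), and nonnegative supermartingales can be embedded in Brownian motion (Monroe, 1978). We embed the prices of all itineraries in one process, using two-point splits in the manner of Dubins (1968), and let the embedding determine the arrival order. The acyclicity condition in Theorem 2 and its parity counterexample are analogous to those for extending marginal distributions (Vorob'ev, 1962).

## 2 Overview of the Booking Model

Let $F$ be a finite set of flights with capacities $\mathbf K\in\mathbb R_+^F$, and let $I$ be a finite set of itineraries. Itinerary $i$ has a nonzero incidence vector $\mathbf a_i\in\{0,1\}^F$, and $I_f$ denotes the itineraries that use flight $f$.

The *forecast* of itinerary $i$ is a finite tree $T_i$ with root $o_i$. Node $v$ is reached with probability $p_v>0$. Here $p_{o_i}=1$, and the probability of a non-leaf node is the sum of those of its children. Non-root nodes are called *events*. We write $v^-$ for the parent of $v$, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$.

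At event $v$ the airline makes a decision $x_v$. The vector $\mathbf x^v$ of decisions at events $u\preceq v$ must lie in a polytope $X_v$ containing $\mathbf 0$. The event yields revenue $R_v(\mathbf x)$, after which the itinerary holds $n_v(\mathbf x)$ seats. Both are linear functions of $\mathbf x^v$. We set $n_{o_i}=0$ and $\Delta_v=n_v-n_{v^-}$. A *plan* assigns a decision to every event so that $\mathbf x^v\in X_v$ for all $v$.

Decisions may be fractional, except where we speak of whole seats. Events are observed whether or not a request is accepted. Two kinds of forecast are of particular interest.

- In a *plain forecast*, event $v$ is a batch of $d_v\in\{0,1,2,\dots\}$ requests at fare $r_v\ge0$. Then $0\le x_v\le d_v$, $R_v=r_vx_v$ and $n_v=\sum_{u\preceq v}x_u$. Fare classes may have any correlation and any arrival order.
- In a *customer forecast*, each event is empty, or is a one-seat request by a named customer, or cancels an earlier request. Accepting an amount $x_u\ge0$ of request $u$ earns $r_ux_u$ and takes $x_u$ seats. A customer may make several requests, whose accepted amounts sum to at most one. A request $u$ is cancelled at most once. Cancellation releases $x_u$ seats and refunds a given fraction of $r_ux_u$.

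The upsell model of Pun et al. (2016), with bounded demands, is a customer forecast. Each class-$c$ customer independently draws a higher class or no class, and makes a second request when the drawn class starts to book. The tree displays this second request even if the first was accepted. This can only help the policies we compare against, and an itinerary-based policy can simulate the independent draws that it does not see. Such upsell is *deferred*: other itineraries may book between a customer's two requests.

A *scenario* is a sequence of events whose restriction to each tree follows a path from the root to a leaf. A *joint law* is a distribution on scenarios under which every event $v$ occurs with probability $p_v$. Let $\mathcal P$ be the set of joint laws. Its members differ in the dependence between itineraries and in their interleaving, which may itself depend on the demands.

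A *policy* $\pi$ chooses each decision from the events seen so far in the whole network, including the current one, and from an independent random seed. In every scenario it must satisfy $\mathbf x^v\in X_v$ and keep the load $\sum_i\mathbf a_in_{v_i}(\mathbf x)$ at most $\mathbf K$, where $v_i$ is the latest node of itinerary $i$. We denote its expected revenue under $\mathbb P\in\mathcal P$ by $\mathcal R(\pi,\mathbb P)$.

## 3 Itinerary-Based Allocation and Maximin Optimality

An itinerary managed alone with $y\ge0$ seats can earn

$$V_i(y)=\max\Big\{\sum_{v\in T_i\setminus\{o_i\}}p_vR_v(\mathbf x)\;:\;\mathbf x\text{ is a plan},\ n_v(\mathbf x)\le y\text{ for }v\in T_i\Big\}.\tag{1}$$

The itinerary allocation problem is

$$IP^*(\mathbf K)=\max\Big\{\sum_{i\in I}V_i(y_i)\;:\;\sum_{i\in I}\mathbf a_iy_i\le\mathbf K,\ \mathbf y\ge\mathbf 0\Big\}.\tag{2}$$

Together, (1) and (2) form a linear program on the separate trees. Let $(\mathbf x^*,\mathbf y^*)$ be optimal, and let $\pi^*$ be the policy that takes decision $x_v^*$ whenever $v$ occurs. It never moves a seat between itineraries, and its decisions on one itinerary ignore all the others.

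**Theorem 1.** *For every network, every capacity vector and all forecasts as in Section 2, with divisible bookings, there is a joint law $\mathbb P^*\in\mathcal P$ such that*

$$\mathcal R(\pi,\mathbb P^*)\le IP^*(\mathbf K)=\mathcal R(\pi^*,\mathbb P)\qquad\text{for all policies }\pi\text{ and all }\mathbb P\in\mathcal P.$$

*Consequently,*

$$\max_\pi\min_{\mathbb P\in\mathcal P}\mathcal R(\pi,\mathbb P)=\min_{\mathbb P\in\mathcal P}\max_\pi\mathcal R(\pi,\mathbb P)=IP^*(\mathbf K).$$

The proof is given in Section 4. Even an airline that knows $\mathbb P^*$ and solves the full network dynamic program cannot improve on $\pi^*$. Within an itinerary, $\pi^*$ may depend on history. Section 5.1 gives a case in which static protection levels suffice.

If each fare class is treated as a separate itinerary, then $V_i(y)=r_i\mathbb E\min\{y,D_i\}$ for its fare $r_i$ and demand $D_i$. Problem (2) becomes the classical probabilistic allocation model. Thus, for divisible bookings, partitioned limits are maximin optimal when only the demand distribution of each product is known.

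A pooling policy can have a much smaller guarantee. Consider one seat, one itinerary with a sure request at fare 1, and $q$ itineraries that each have a request at fare 2 with probability $\varepsilon<1/2$. Here $IP^*=1$. For large $q$, the randomized linear programming bid price computed from independent samples exceeds 1, so the sure request is refused. That policy earns almost 2 if the itineraries are independent, and at most $2\varepsilon$ if the $q$ requests are perfectly correlated.

## 4 Solution Methodology

We first attach a seat price to every node of every forecast. We then generate one random path of flight prices, and release each event at a moment when the prices of its flights add up to its own seat price.

For use in Section 6.1, we allow $n_v$ and $y_i$ to be vectors of dimension $k_i$, and we replace $\mathbf a_i$ by a nonnegative $|F|\times k_i$ matrix $A_i$. Theorem 1 is the case $k_i=1$ and $A_i=\mathbf a_i$.

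### 4.1 Seat Prices

**Lemma 1.** *There are flight prices $\boldsymbol\lambda^0\in\mathbb R_+^F$ and seat prices $m_v\in\mathbb R_+^{k_i}$, for $v\in T_i$, such that $m_{o_i}=A_i^\top\boldsymbol\lambda^0$,*

$$p_vm_v\ge\sum_{w:\,w^-=v}p_wm_w\qquad\text{for every node }v,\tag{3}$$

*and every plan $\mathbf x$, whether or not it respects the capacities, satisfies*

$$\boldsymbol\lambda^0\cdot\mathbf K+\sum_{\text{events }v}p_v\big[R_v(\mathbf x)-m_v\cdot\Delta_v(\mathbf x)\big]\le IP^*(\mathbf K).\tag{4}$$

*Proof.* The seat price at $v$ is the sum of the multipliers of the seat constraints at $v$ and its descendants, divided by $p_v$. The computation is in Appendix A.1. □

Next we insert *silent* nodes, which carry no decision and are never shown to the airline. Let $v$ have children $w_1,\dots,w_q$. For $j<q$, create a node $s_j$ with probability $p_{w_j}+\dots+p_{w_q}$, whose price is the probability-weighted mean of $m_{w_j},\dots,m_{w_q}$. Put $s_q=w_q$, and give $s_j$ the two children $w_j$ and $s_{j+1}$. By (3), $m_{s_1}\le m_v$. Join $v$ to $s_1$ by a path of $k_i$ edges, each of which lowers one coordinate of the price, possibly by zero. Nodes on this path have probability $p_v$.

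Every non-leaf node $v$ of the refined tree now has a *bracket* $S_v$.

- If $v$ has two children $w$ and $w'$, then $S_v$ is the segment from $m_w$ to $m_{w'}$. In this case $p_vm_v=p_wm_w+p_{w'}m_{w'}$.
- If $v$ has one child $w$, then $S_v$ is the half-line $m_w+\mathbb R_+\mathbf e$, where $\mathbf e$ is the unit vector of the coordinate being lowered.

In both cases $m_v\in S_v\subseteq\mathbb R_+^{k_i}$, and every endpoint of $S_v$ is the price of a child.

### 4.2 The Least Favorable Law

Algorithm 1 keeps a vector $\boldsymbol\lambda$ of flight prices and a current node $v_i$ in each refined tree. Call $i$ *active* if $v_i$ is not a leaf. We define $\mathbb P^*$ as the law of the output.

**Algorithm 1** Generating a scenario from $\mathbb P^*$

1. Set $\boldsymbol\lambda=\boldsymbol\lambda^0$ and $v_i=o_i$ for all $i$.
2. If no $i$ is active, stop.
3. If, for some active $i$, a child $w$ of $v_i$ has $m_w=A_i^\top\boldsymbol\lambda$, take the first such $i$ and move $v_i$ to $w$. If both children qualify, choose $w$ with probability $p_w/p_{v_i}$. Output $w$ unless it is silent, and go to Line 2.
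4. Otherwise, choose a line $\ell$ through $\boldsymbol\lambda$ such that
$$L=\{\boldsymbol\lambda'\in\ell:\ A_i^\top\boldsymbol\lambda'\in S_{v_i}\text{ for all active }i\}$$
lies in $\mathbb R_+^F$ and contains a neighborhood of $\boldsymbol\lambda$ in $\ell$.
5. If $L$ is a segment, move $\boldsymbol\lambda$ to a random endpoint, with the probabilities that preserve its mean. If $L$ is a half-line, move $\boldsymbol\lambda$ to its endpoint. Go to Line 2.

We call a move in Line 3 an *advance* and a move in Line 5 a *price step*. Both preserve the invariant that $A_i^\top\boldsymbol\lambda\in S_{v_i}$ for all active $i$. Hence, when Line 4 is reached, every active bracket is nondegenerate and has $A_i^\top\boldsymbol\lambda$ in its relative interior.

Line 4 is the only place where the dimensions matter. If $k_i=1$ for all active $i$, take $\ell=\mathbb R\boldsymbol\lambda$. Each active $A_i^\top\boldsymbol\lambda$ is interior to an interval in $\mathbb R_+$, so it is positive. Thus $\boldsymbol\lambda\ne\mathbf 0$, all multiples $s\boldsymbol\lambda$ with $s$ near 1 lie in $L$, and no negative multiple does. In Theorem 1, therefore, all flight prices move by one common factor.

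As an illustration, take one seat and two itineraries with one request each. The first fare is 2 or 6 with equal probability. The second is 0 or 5 with probabilities $1/5$ and $4/5$. Both have mean 4, and we may use the fares as seat prices. The flight price starts at 4 and moves to 2 with probability $1/3$ or to 5 with probability $2/3$. The request with that fare is released, and the price then moves to an endpoint of the other bracket. Whichever request comes first, its fare equals the conditional mean of the other fare, so no policy earns more than 4.

Let $\boldsymbol\lambda_t$ be the price after $t$ steps, kept constant after termination. Let $\mathcal G_t$ be generated by the first $t$ steps and the airline's seed. Let $\sigma_u$ be the step at which node $u$ is reached, with $\sigma_{o_i}=0$.

**Lemma 2.** *Suppose that Line 4 can always be executed. Then:*

*(a) The algorithm stops after a bounded number of steps.*

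*(b) Every coordinate of $\boldsymbol\lambda_t$ is a nonnegative supermartingale.*

*(c) If $u\preceq v$, then $\Pr(v\text{ is reached}\mid\mathcal G_{\sigma_u})=p_v/p_u$ on the event that $u$ is reached. In particular, $\mathbb P^*\in\mathcal P$.*

*Proof.* While an itinerary waits in a bounded bracket, its price is a martingale, and this fixes the exit probabilities. The full argument is in Appendix A.2. □

By part (c), whenever the airline decides on an itinerary, that itinerary's own forecast is correct given everything seen in the network. The other itineraries supply no extra information about it at that moment.

### 4.3 Proof of Theorem 1

The load of $\pi^*$ never exceeds $\sum_iA_iy_i^*\le\mathbf K$. Its expected revenue under any joint law is $\sum_vp_vR_v(\mathbf x^*)=IP^*(\mathbf K)$.

Now run an arbitrary policy $\pi$ on the output of Algorithm 1, and let $\mathbf x$ denote its random decisions. Let $\mathbf Z_t$ be the load after step $t$, and put

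$$\Phi_t=\boldsymbol\lambda_t\cdot(\mathbf K-\mathbf Z_t)\ge0,\qquad\Phi_0=\boldsymbol\lambda^0\cdot\mathbf K.$$

A price step leaves the load unchanged. By Lemma 2(b) and $\mathbf Z_t\le\mathbf K$, it does not increase $\Phi$ in conditional mean. An advance to a silent node does not change $\Phi$. An advance to an event $v\in T_i$ occurs when $A_i^\top\boldsymbol\lambda=m_v$, so it changes $\Phi$ by $-m_v\cdot\Delta_v(\mathbf x)$. Summing over the boundedly many steps gives

$$\mathbb E\sum_{v\text{ occurs}}m_v\cdot\Delta_v(\mathbf x)\le\boldsymbol\lambda^0\cdot\mathbf K.\tag{5}$$

Define $\bar x_u=\mathbb E[x_u\mid u\text{ occurs}]$. The decision $x_u$ is known at step $\sigma_u$. For events $u\preceq v$, Lemma 2(c) therefore gives

$$\mathbb E\big[x_u\mathbf 1\{v\text{ occurs}\}\big]=\frac{p_v}{p_u}\,\mathbb E\big[x_u\mathbf 1\{u\text{ occurs}\}\big]=p_v\bar x_u.$$

Hence $\bar{\mathbf x}^v=\mathbb E[\mathbf x^v\mid v\text{ occurs}]$. This vector lies in $X_v$ by convexity, so $\bar{\mathbf x}$ is a plan. Applying (5), linearity and (4) in turn,

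$$\begin{aligned}\mathcal R(\pi,\mathbb P^*)&\le\boldsymbol\lambda^0\cdot\mathbf K+\mathbb E\sum_{v\text{ occurs}}\big[R_v(\mathbf x)-m_v\cdot\Delta_v(\mathbf x)\big]\\&=\boldsymbol\lambda^0\cdot\mathbf K+\sum_vp_v\big[R_v(\bar{\mathbf x})-m_v\cdot\Delta_v(\bar{\mathbf x})\big]\\&\le IP^*(\mathbf K).\qquad\square\end{aligned}$$

## 5 Special Cases

### 5.1 Whole Seats

In this subsection $\mathbf K$ is integral. The upper bound in Theorem 1 covers policies that sell whole seats, so it remains to see how closely such policies can attain it.

Let $\bar r$ be the largest fare, and let $IP^{\mathbb Z}(\mathbf K)$ be the value of (2) over integer $\mathbf y$. Call the network *totally unimodular* if the matrix with columns $\mathbf a_i$ is totally unimodular. One example is a line on which every itinerary uses consecutive flights. Another is a single hub at which every itinerary uses at most one inbound and one outbound flight.

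**Proposition 1.** *For plain forecasts, a whole-seat itinerary-based policy earns $IP^{\mathbb Z}(\mathbf K)$ under every joint law, and*

$$IP^*(\mathbf K)\le IP^{\mathbb Z}(\mathbf K)+|F|\,\bar r.$$

*On a totally unimodular network, $IP^*(\mathbf K)=IP^{\mathbb Z}(\mathbf K)$, so this policy is maximin optimal.*

*Proof.* Rounding cumulative sales shows that $V_i$ is linear between consecutive integers. The claims then follow from the structure of a vertex, as shown in Appendix A.3. □

**Corollary 1.** *Suppose that, within each itinerary, the class demands are independent nonnegative integer random variables, possibly unbounded, and book from low to high without upsell or cancellation. Allow any dependence and any interleaving of individual requests across itineraries. Consider Curry's control, which combines the best integer allocation with optimal static nested protection levels. It is maximin optimal among all policies on every totally unimodular network, and within $|F|\bar r$ of maximin optimal on every network.*

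The proof is in Appendix A.4. With upsell or cancellation, rounding cumulative sales can violate the constraints, and we obtain a weaker conclusion.

**Proposition 2.** *For customer forecasts, suppose that $K_f\ge h|I_f|$ for every flight, where $h\ge3$. Then a randomized whole-seat itinerary-based policy earns at least*

$$\Big(1-4\sqrt{(\ln h)/h}\Big)\,IP^*(\mathbf K)$$

*under every joint law.*

*Proof.* We shrink the optimal plan slightly and round it independently for each customer. Appendix A.5 gives the estimate. □

The bound does not require demand to concentrate at its mean. It applies, for example, when the overall level of demand stays random as capacity grows.

### 5.2 Ambiguous Forecasts

The forecasts themselves may be uncertain. Theorem 1 reduces the resulting robust network problem to robust problems for single itineraries.

**Proposition 3.** *Consider plain or customer forecasts with divisible bookings. Suppose that the node probabilities of $T_i$, now allowed to vanish, are known only to lie in a nonempty compact convex set $\mathcal Q_i$. The maximin revenue over all compatible joint laws equals (2) with $V_i(y)$ replaced by*

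$$\max\Big\{\min_{\mathbf p\in\mathcal Q_i}\sum_{v\in T_i\setminus\{o_i\}}p_vR_v(\mathbf x)\;:\;\mathbf x\text{ is a plan},\ n_v(\mathbf x)\le y\text{ for }v\in T_i\Big\}.$$

*It is attained by an itinerary-based policy.*

*Proof.* The total revenue $\sum_vp_vR_v(\mathbf x)$ is bilinear. The feasible set of (1)–(2) and the set $\prod_i\mathcal Q_i$ are compact and convex, so there is a saddle point $((\mathbf x^*,\mathbf y^*),\mathbf p^*)$. Its value is the stated one, and the plan $\mathbf x^*$ guarantees it.

Delete the nodes with $p_v^*=0$. Any plan on the remaining trees extends to the full trees by refusing all requests at deleted nodes, which never increases the seats held. Hence the value of (2) for the remaining trees under $\mathbf p^*$ is the saddle value. Theorem 1 supplies a joint law under which no policy earns more. □

## 6 The Value of Additional Information

### 6.1 Joint Forecasts for Markets

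An airline may forecast several itineraries jointly, for instance because refused passengers move between them. We define a *market* $i$ by a nonempty set $F_i$ of flights. Its forecast is as in Section 2, except that $n_v(\mathbf x)\in\mathbb R^{F_i}$ lists the seats held on each flight. Its allocation is a vector $y_i\in\mathbb R_+^{F_i}$, and the columns of $A_i$ are the unit vectors of its flights.

The *market graph* is the bipartite graph joining each market to its flights. Ordinary itineraries may also be present, but they are not vertices of this graph.

**Theorem 2.** *Fix the flight sets of the markets, and let bookings be divisible.*

*(a) If the market graph has no cycle, the conclusion of Theorem 1 holds for all capacities and forecasts, with any number of additional itineraries on arbitrary routes.*

*(b) If the market graph has a cycle, there are unit capacities and forecasts with unit fares for which first come, first served earns at least $IP^*(\mathbf K)+1/2$ under every joint law.*

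*Proof.* (a) By Section 4, it suffices to execute Line 4. If no market is active, take $\ell=\mathbb R\boldsymbol\lambda$ as before. Otherwise, let $J$ be the set of active markets and let $F_J=\bigcup_{i\in J}F_i$.

We seek a nonzero $\boldsymbol\delta\in\mathbb R^{F_J}$ whose restriction to each $F_i$, $i\in J$, is a multiple of the direction of $S_{v_i}$. This imposes $\sum_{i\in J}(|F_i|-1)$ homogeneous linear equations. The subgraph on $J\cup F_J$ is a forest, so

$$\sum_{i\in J}|F_i|\le|J|+|F_J|-1.$$

There are thus fewer equations than unknowns, and $\boldsymbol\delta$ exists. Extend it by zero and take $\ell=\boldsymbol\lambda+\mathbb R\boldsymbol\delta$.

Along $\ell$, every active market's price stays on the line containing its bracket. The same holds automatically for an itinerary, whose price is a scalar. All these prices start in the relative interiors of their brackets, so $L$ contains a neighborhood of $\boldsymbol\lambda$ in $\ell$. The market brackets keep the coordinates in $F_J$ nonnegative, and the other coordinates do not move. Hence $L\subseteq\mathbb R_+^F$.

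(b) Take a cycle with markets $1,\dots,q$ and distinct flights $f_1,\dots,f_q$, where $f_j,f_{j+1}\in F_j$ and $f_{q+1}=f_1$. Every request is for one seat on one flight at fare 1. Market 1 receives exactly one request, for $f_1$ or $f_2$ with equal probability. Each market $j\ge2$ on the cycle receives, with probability $1/2$, one request for $f_j$ and one for $f_{j+1}$, and otherwise none. There is no other demand.

A market earns at most $y/2$ from an allocation $y$ on one flight of the cycle, so $IP^*(\mathbf K)\le q/2$. Under every joint law, the total number $N$ of requests is odd and has mean $q$. Each flight receives at most two requests. First come, first served therefore sells at least $(N+1)/2$ seats, and its expected revenue is at least $(q+1)/2$. □

### 6.2 Timing

The unknown interleaving is essential to Theorem 1. Suppose instead that every event carries a known date, so that the paths through the trees determine the order. For plain forecasts, no policy can then beat the hindsight revenue, which is the optimal revenue with all requests known in advance. This revenue depends only on the paths. The joint distribution of the paths under $\mathbb P^*$ therefore limits what any calendar can guarantee.

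Let $\bar r_f$ be the largest fare of an itinerary using flight $f$, and write $\ln^+s=\max\{\ln s,0\}$.

**Proposition 4.** *For plain itinerary forecasts, the expected hindsight revenue under $\mathbb P^*$ is at most*

$$IP^*(\mathbf K)+\sum_{f:\,\lambda_f^0>0}K_f\lambda_f^0\,\ln^+\!\big(\bar r_f/\lambda_f^0\big).\tag{6}$$

*Hence no policy guarantees more than (6) when dates are known and dependence is unknown. For every $\gamma>1$, there are one-seat instances with known dates in which $IP^*=1$, the bound (6) equals $1+\ln\gamma$, and a policy guarantees arbitrarily close to $1+\ln\gamma$.*

*Proof.* The running maxima of the flight prices give a dual solution of the hindsight problem. Appendix A.6 contains the estimate and the instances. □

Knowing that upsell is immediate is also timing information. Take one seat and two itineraries. Each has one customer who requests fare 1 and, if refused, upsells to fare 2 with probability $1/2$. Then $IP^*=1$.

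Suppose that nothing can occur between a refusal and the response to it. Refuse the first customer's low fare. If the seat remains, refuse the second customer's low fare with probability $1/3$. Accept any upsell while the seat is free. In expectation, this earns 2 if both customers would upsell, $2/3$ if neither would, and at least $4/3$ otherwise. The first two cases are equally likely under every coupling, so the guarantee is at least $4/3$. Theorem 1 therefore needs upsell to be deferred.

## 7 Conclusion

With divisible bookings and no overbooking, itinerary-based control attains the largest expected revenue that can be guaranteed from separate forecasts without a common clock. The same is true of Curry's static whole-seat control, under his demand assumptions, on totally unimodular networks. In these settings the question of Pun et al. (2016) has a precise answer. A switch to bid prices can raise the guarantee only if the airline knows something about dependence or timing across itineraries.

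We leave three questions open.

1. Can the losses for whole seats in Propositions 1 and 2 be reduced or removed?
2. Does a separation theorem hold with overbooking and flight-level denied-boarding costs?
3. What is the maximin policy when the reading day of each request is known, but the order between reading days is not?

## 8 Appendices

## A Proofs

### A.1 Lemma 1

*Proof.* Regard (1)–(2) as one linear program in a plan $\mathbf x$ and a free vector $\mathbf y$. The constraint $y_i\ge0$ is the constraint $n_v\le y_i$ at the root. The program is feasible and its objective is bounded. By linear programming duality, there are $\boldsymbol\lambda^0\ge0$ and $\mu_v\ge0$ such that $IP^*(\mathbf K)$ is the supremum, over all plans $\mathbf x$ and all $\mathbf y$, of

$$\sum_{\text{events }v}p_vR_v(\mathbf x)+\sum_i\sum_{v\in T_i}\mu_v\cdot\big(y_i-n_v(\mathbf x)\big)+\boldsymbol\lambda^0\cdot\Big(\mathbf K-\sum_iA_iy_i\Big).$$

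The supremum is finite, so the coefficient of $y_i$ vanishes. That is, $\sum_{v\in T_i}\mu_v=A_i^\top\boldsymbol\lambda^0$.

Put $m_v=p_v^{-1}\sum_{w\succeq v}\mu_w$. Then $m_{o_i}=A_i^\top\boldsymbol\lambda^0$, and the left side of (3) exceeds the right side by $\mu_v\ge0$. Since $n_w$ is the sum of $\Delta_v$ over events $v\preceq w$,

$$\sum_w\mu_w\cdot n_w(\mathbf x)=\sum_{\text{events }v}p_v\,m_v\cdot\Delta_v(\mathbf x).$$

Substituting this into the Lagrangian gives (4). □

### A.2 Lemma 2

*Proof.* (a) The set $L$ is a closed convex subset of a line and has more than one point. It lies in $\mathbb R_+^F$, so it is a segment or a half-line.

For each active $i$, the map $A_i^\top$ sends a neighborhood of $\boldsymbol\lambda$ in $\ell$ into $S_{v_i}$. It therefore sends all of $\ell$ into the line containing $S_{v_i}$. At an endpoint of $L$, some active price must be at an endpoint of its bracket, since otherwise $L$ would extend further. Every price step is thus followed by an advance. The number of advances is at most the sum of the depths of the refined trees.

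(b) Advances leave $\boldsymbol\lambda$ unchanged, and steps on a segment preserve its conditional mean. If $L=\boldsymbol\lambda'+\mathbb R_+\boldsymbol\delta$ is a half-line, then $L\subseteq\mathbb R_+^F$ forces $\boldsymbol\delta\ge0$. Hence $\mathbf 0\le\boldsymbol\lambda'\le\boldsymbol\lambda$.

(c) By the tower property, it suffices to treat a child of $u$ in the refined tree of $i$. If $u$ has one child, that child is reached by (a). If $u$ has two children with equal prices, both qualify in Line 3 and are chosen with the required probabilities.

Suppose that the children $w$ and $w'$ have different prices. While $i$ is at $u$, its bracket is bounded. In any step on a half-line with direction $\boldsymbol\delta$, we must therefore have $A_i^\top\boldsymbol\delta=0$. It follows that $A_i^\top\boldsymbol\lambda_t$ is a martingale from step $\sigma_u$ until $i$ leaves $u$. It starts at $m_u$ and ends at the price of the child reached.

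Let $\alpha$ be the probability of reaching $w$ given $\mathcal G_{\sigma_u}$. Optional stopping gives

$$\alpha m_w+(1-\alpha)m_{w'}=m_u=\frac{p_w}{p_u}m_w+\frac{p_{w'}}{p_u}m_{w'},$$

so $\alpha=p_w/p_u$. Finally, the output is a scenario by (a), and taking $u=o_i$ in (c) shows that $\mathbb P^*\in\mathcal P$. □

### A.3 Proposition 1

*Proof.* We use systematic sampling (Madow, 1949). Let $\mathbf x$ attain $V_i(y)$, let $\theta$ be uniform on $[0,1)$, and put

$$\hat x_v=\lfloor n_v(\mathbf x)+\theta\rfloor-\lfloor n_{v^-}(\mathbf x)+\theta\rfloor.$$

Then $\hat x_v$ is an integer with $0\le\hat x_v\le\lceil x_v\rceil\le d_v$ and $\mathbb E\hat x_v=x_v$. Moreover, $n_v(\hat{\mathbf x})\le\lfloor y+\theta\rfloor$.

For integer $y$, some value of $\theta$ therefore gives an optimal integer plan. This proves the first claim. For general $y$, we get $V_i(y)\le\mathbb EV_i(\lfloor y+\theta\rfloor)$. The function $V_i$ is concave, being the value of a linear program as a function of its right side, so equality holds. Thus $V_i$ is linear between consecutive integers. Its slopes are at most $V_i(1)-V_i(0)\le\bar r$.

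Let $\mathbf y^*$ be optimal in (2). The objective is affine on the polytope

$$\Big\{\mathbf y:\ \sum_i\mathbf a_iy_i\le\mathbf K,\quad\lfloor y_i^*\rfloor\le y_i\le\lfloor y_i^*\rfloor+1\text{ for all }i\Big\},$$

so one of its vertices is optimal in (2). On a totally unimodular network, this vertex is integral. In general, at least $|I|-|F|$ of its coordinates are at their integer bounds. Rounding the others down preserves feasibility and loses at most $|F|\bar r$. □

### A.4 Corollary 1

*Proof.* We use the following standard result (Talluri and van Ryzin, 2004, Section 2.2.2). For one resource with independent integer class demands arriving from low to high, static nested protection levels are optimal among whole-seat policies. This remains true if each class demand is revealed before the decision on that class.

Let $Q=\max_fK_f$, and let $D_{ic}$ be the demand for class $c$ on itinerary $i$. Form the plain forecast whose successive batches have sizes $\min\{D_{ic},Q\}$. By the stated result and Appendix A.3, static levels attain $V_i(y)$ for every integer $y\le Q$. Their sales are unaffected by the truncation and by the other itineraries. Curry's control thus earns $IP^{\mathbb Z}(\mathbf K)$ under every law allowed in the corollary.

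Now draw a scenario from $\mathbb P^*$ for the truncated forecasts. Replace each batch of size $Q$ by one whose size is drawn independently from the law of $D_{ic}$ given $D_{ic}\ge Q$. Present the requests of each batch consecutively. Every itinerary then has its original law.

A policy facing these requests accepts at most $Q$ from any batch. It can therefore be simulated by a policy for the truncated forecasts, which draws the enlarged sizes from its seed. By Theorem 1, it earns at most $IP^*(\mathbf K)$. Proposition 1 completes the proof. □

### A.5 Proposition 2

*Proof.* The argument is randomized rounding with scaling, as in Raghavan and Thompson (1987). Put $\varepsilon=\sqrt{(\ln h)/h}$. We may assume $\varepsilon<1/4$, since otherwise the claim is trivial. Give itinerary $i$ the integer allocation

$$b_i=\lfloor(1-\varepsilon)y_i^*+\varepsilon h\rfloor.$$

This is feasible because $\sum_{i\in I_f}b_i\le(1-\varepsilon)K_f+\varepsilon h|I_f|\le K_f$.

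Give each customer an independent uniform point in $[0,1)$. As that customer's requests $u$ arrive, lay half-open intervals of lengths $(1-2\varepsilon)x_u^*$ end to end from zero. Mark the request whose interval contains the point. At most one request per customer is marked. Accept a marked request if the itinerary holds fewer than $b_i$ seats, and refuse all other requests.

Fix a root-to-leaf path of $T_i$ and a request $v$ on it. Let $N$ count the marked requests of other customers that precede $v$ and have not been cancelled by then. Then $N$ is a sum of independent Bernoulli variables, one per customer, and is independent of the mark of $v$. Also,

$$\mathbb EN\le(1-2\varepsilon)\,n_{v^-}(\mathbf x^*)\le(1-2\varepsilon)y_i^*.$$

If $v$ is marked and refused, then $N\ge b_i$.

Put $g=y_i^*+h$ and $s=\varepsilon g-1$. We have $s>0$, because $\varepsilon h=\sqrt{h\ln h}>1$. We also have $b_i\ge\mathbb EN+s$ and $\mathbb EN+s/3\le g$. Bernstein's inequality gives

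$$\Pr(N\ge b_i)\le\exp\Big(-\frac{s^2}{2(\mathbb EN+s/3)}\Big)\le\exp\Big(-\frac{s^2}{2g}\Big)\le\exp\Big(\varepsilon-\frac{\varepsilon^2h}{2}\Big)=\frac{e^\varepsilon}{\sqrt h}\le2\varepsilon.$$

So $v$ is accepted with probability at least $(1-2\varepsilon)^2x_v^*\ge(1-4\varepsilon)x_v^*$. On the fixed path, total revenue is linear in the decisions. Its coefficients are fares less refunds, which are nonnegative. Averaging over paths and summing over itineraries proves the claim. □

### A.6 Proposition 4

*Proof.* Put $\nu_f=\min\{\bar r_f,\max_t\lambda_{t,f}\}$. By Lemma 2(b) and the maximal inequality for nonnegative supermartingales, $\Pr(\max_t\lambda_{t,f}\ge s)\le\lambda_f^0/s$. Hence $\nu_f=0$ almost surely if $\lambda_f^0=0$, and otherwise

$$\mathbb E\nu_f\le\int_0^{\bar r_f}\min\{1,\lambda_f^0/s\}\,ds\le\lambda_f^0\big(1+\ln^+(\bar r_f/\lambda_f^0)\big).$$

Suppose that event $v\in T_i$ occurs. If some flight of $i$ has $\nu_f=\bar r_f$, then $\mathbf a_i\cdot\boldsymbol\nu\ge r_v$. Otherwise, $\mathbf a_i\cdot\boldsymbol\nu\ge\mathbf a_i\cdot\boldsymbol\lambda_{\sigma_v}=m_v$. In both cases,

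$$r_v\le\mathbf a_i\cdot\boldsymbol\nu+(r_v-m_v)^+.$$

The hindsight revenue is therefore at most $\boldsymbol\nu\cdot\mathbf K+\sum_{v\text{ occurs}}d_v(r_v-m_v)^+$. Applying (4) to the plan $x_v=d_v\mathbf 1\{r_v>m_v\}$ shows that the sum has mean at most $IP^*(\mathbf K)-\boldsymbol\lambda^0\cdot\mathbf K$. This proves (6).

For the last claim, take one seat and itineraries $j=0,\dots,q$, with $q\ge1$. Itinerary $j$ has one request at fare $\gamma^{j/q}$ with probability $\gamma^{-j/q}$, and otherwise none. Then $V_j(y)=\min\{y,1\}$ and $IP^*=1$. Inequalities (3) and (4) give $\lambda^0+(q+1)(1-\lambda^0)^+\le1$. Hence $\lambda^0=1$, and (6) equals $1+\ln\gamma$.

Let the dates put the itineraries in order of decreasing fare. Accepting the first request earns the largest fare present. Under any coupling, this fare is at least $\gamma^{j/q}$ with probability at least $\gamma^{-j/q}$. Its mean is thus at least

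$$1+\sum_{j=1}^q\big(\gamma^{j/q}-\gamma^{(j-1)/q}\big)\gamma^{-j/q}=1+q\big(1-\gamma^{-1/q}\big),$$

which tends to $1+\ln\gamma$ as $q\to\infty$. □
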